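# Grafted Shampoo² Is Minimax Optimal under Kronecker Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAMPOO is usually run with two preconditioners, with its exponent doubled to $1/2$, and with its step length grafted from a diagonal optimizer. Existing regret bounds explain none of these choices. We prove that the combination is minimax optimal for stochastic convex optimization when the direction of the minimizer is isotropic and the gradient noise is concentrated, with covariance comparable to an unknown Kronecker product $A\otimes B$. With warm-up and weight decay, grafted SHAMPOO² has error $O(\rho\,\mathrm{tr}(A^{1/2})\,\mathrm{tr}(B^{1/2})/\sqrt T)$ over a polynomial range of horizons, where $\rho$ is the scale of the minimizer's entries. No algorithm does better. On problems where this rate is $T^{-1/2}$, SHAMPOO, ONE-SIDED SHAMPOO and diagonal ADAGRAD have error $\Omega(T^{-1/4})$ under every step-size schedule that follows the warm-up. We also determine the worst-case rate of grafting without structural assumptions, where the ranking of the exponents reverses.

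## 1 Introduction

SHAMPOO [Gupta et al., 2018] moves a weight matrix along $L_t^{-p}G_tR_t^{-p}$, where $L_t$ and $R_t$ accumulate $G_tG_t^\top$ and $G_t^\top G_t$. The original exponent is $p=1/4$. Implementations often prefer $p=1/2$, known as SHAMPOO², and rescale each update to the length of another optimizer's step [Shi et al., 2023]. This rescaling is *learning rate grafting* [Agarwal et al., 2020]. We call the other optimizer the *donor*.

Kim and Oh [2026] sharpened the regret bound of SHAMPOO and found a scaling under which every $p\in(0,1/2]$ has a sublinear bound. Three gaps between theory and practice remain.

1. Their bound for SHAMPOO always exceeds the bound for ONE-SIDED SHAMPOO, although two sides perform better in language modeling experiments [Eschenhagen et al., 2026].
2. Their analysis permits $p=1/2$ but gives no reason to prefer it.
3. Their theorems do not cover grafting, which outperforms their scaling in their own experiments.

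We close these gaps for Kronecker-structured noise, the structure that SHAMPOO² is designed to estimate.

**Table 1:** Error after $T$ stochastic gradients under Assumption 1, up to constants. The last column uses the example of Theorem 6, where $D_{\rm op}\gtrsim T^{1/4}$.

| Algorithm | General bound | On the example |
|---|---|---|
| SHAMPOO [Kim and Oh, 2026] | $D_{\rm op}\big(\lambda_{\max}(A^{1/4})\mathrm{tr}B^{1/4}+\lambda_{\max}(B^{1/4})\mathrm{tr}A^{1/4}\big)/\sqrt T$ | bound is $\Omega(1)$ |
| ONE-SIDED SHAMPOO [Xie et al., 2025] | $D_{\rm op}\,\mathrm{tr}(A^{1/2})/\sqrt T$ | bound is $\Omega(T^{-1/4})$ |
| Grafted SHAMPOO² (Corollary 3) | $\rho\,\mathrm{tr}(A^{1/2})\mathrm{tr}(B^{1/2})/\sqrt T$ | error $O(T^{-1/2})$ |
| Any algorithm (Theorem 5) | at least the previous row | error $\Omega(T^{-1/2})$ |
| SHAMPOO$^{4p}$ (Theorem 6) | | error $\Omega(T^{-\max\{p,1/4\}})$ |
| One-sided, diagonal ADAGRAD, SGD (Theorem 6) | | error $\Omega(T^{-1/4})$ |

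### 1.1 Main Contributions

- **A convergence rate for grafted SHAMPOO².** The bound depends on the initial distance to the minimizer. It needs no projection and no bound on the iterates (Theorem 2).
- **Minimax optimality.** For isotropic minimizers, the rate is optimal for every pair $A,B$, even against algorithms that know them (Theorem 5). The donor needs no retuning.
- **Both sides and the doubled exponent are needed.** Lowering either exponent costs a polynomial factor. These are lower bounds on the errors of the algorithms themselves (Theorem 6).
- **The worst case of grafting.** We prove a weighted regret bound for arbitrary losses and donors. With the classical step length, its rate $T^{-\min\{1/2,1-2p\}}$ is tight up to logarithms (Theorems 7 and 8). Thus SHAMPOO² needs some structural assumption.

## 2 Related work

### 2.1 Shampoo

Xie et al. [2025] and An et al. [2025] analyze the one-sided method in the operator norm. Jiang et al. [2026] and Kovalev [2026] match that guarantee without quadratic projections, and Jiang et al. also improve the original two-sided bound. Li et al. [2026] give nonconvex rates for one and two sides together. Sarkar et al. [2026] prove minimax optimality for a different task, tracking a moving solution, and leave grafting open.

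### 2.2 Shampoo² and grafting

Morwani et al. [2025] show that $L_t\otimes R_t$ recovers the full second-moment matrix, up to scale, when that matrix is a Kronecker product. Eschenhagen et al. [2025] argue that grafting corrects stale and mis-scaled eigenvalues. We know of no earlier convergence rate for grafted SHAMPOO².

### 2.3 Other adaptive gradient methods

The fact that $P=\Sigma^{1/2}$ minimizes $\mathrm{tr}(P)\,\mathrm{tr}(P^{-1}\Sigma)$ underlies ADAGRAD [Duchi et al., 2011]. Cheng, Levy and Duchi [2019] prove minimax optimality of diagonal rescaling in a known basis, and Theorem 5 uses the same Assouad-type reasoning. Our work is to analyze the actual method, whose metric keeps moving and whose step is normalized using the current noise. Shrinking toward the initial point follows the stabilization idea of Fang et al. [2020]. Treating normalization as a reweighting of rounds follows Levy [2017].

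## 3 Preliminaries

### 3.1 Stochastic convex optimization

We minimize a convex $F:\mathbb R^{m\times n}\to\mathbb R$ with a minimizer $X^*$, starting from $X_1=0$. The *error* of a point $X$ is $F(X)-F(X^*)$.

**Notation.** Let $d=mn$. Lowercase letters denote row-wise vectorizations, and $\|x\|_P^2=x^\top Px$. We write $\mathbb E_t$ for expectation given the past before round $t$, and $D_{\rm op}=\max_{t\le T}\|X_t-X^*\|_{\rm op}$.

**Assumption 1 (Kronecker noise).** There are matrices $A,B\succ0$ of unit trace and a constant $\kappa\ge1$ such that $G_t=\nabla F(X_t)+A^{1/2}Z_tB^{1/2}$ and the following hold.

1. Every subgradient satisfies $\|A^{-1/2}\nabla F(X)B^{-1/2}\|_{\rm op}\le\kappa$.
2. Given the past, $z_t$ has mean zero and covariance at least $I_d$. It also satisfies the log-Sobolev inequality $\mathrm{Ent}(h^2)\le2\kappa^2\,\mathbb E|\nabla h|^2$ for locally Lipschitz $h$.

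The unit traces only fix the scale of $F$. Put $\Sigma=A\otimes B$ and $S=\Sigma^{1/2}$. The first condition is weaker than the usual second-moment bound $\mathbb E[gg^\top]\preceq\kappa^2\Sigma$ at every point. The second covers Gaussian noise with any covariance between $\Sigma$ and $\kappa^2\Sigma$, as well as skewed laws. The noise law may depend on the whole trajectory.

Until Section 6, and in the corresponding proofs, $c,C,C_0$ are positive constants that depend only on $\kappa$.

With $A,B$ fixed, we call a random problem **$\rho$-isotropic** if $\mathbb E[x^*x^{*\top}]\preceq\rho^2I_d$. For example, $X^*$ may have any fixed singular values and independent uniformly random singular vectors. Then $\rho=\|X^*\|_F/\sqrt d$.

### 3.2 Grafted Shampoo

**Algorithm 1** Grafted SHAMPOO$^{4p}$

> **Require:** exponent $p$, damping $\epsilon>0$, warm-up $\tau\ge0$, weight decay $\omega\ge0$.
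>
> Initialize $X_1=0$, $L_0=\epsilon I_m$, $R_0=\epsilon I_n$. For $t=1,\dots,T$:
>
> 1. Receive $G_t$. Set $L_t=L_{t-1}+G_tG_t^\top$ and $R_t=R_{t-1}+G_t^\top G_t$.
> 2. Compute $W_t=L_t^{-p}G_tR_t^{-p}$ and the donor's step length $\ell_t$.
> 3. Set $\gamma_t=\ell_t/\|W_t\|_F$, or $\gamma_t=0$ if $t\le\tau$ or $G_t=0$.
> 4. Update $X_{t+1}=\frac{t}{t+\omega}(X_t-\gamma_tW_t)$.

Section 4 treats two donors, each with a parameter $\chi\in[1,d]$.

- **Fixed schedule:** $\ell_t=\eta\sqrt{d/t}$, and $\chi=1$.
- **Diagonal ADAGRAD:** $\ell_t=\eta\big(\sum_{i,j}G_{t,ij}^2/V_{t,ij}\big)^{1/2}$, where $V_{t,ij}=\sum_{s\le t}G_{s,ij}^2$ and $0/0=0$. Here $\chi$ is the largest eigenvalue of the correlation matrix of $\Sigma$.

Section 6 uses the following result.

**Lemma 1** (Kim and Oh, 2026, Lemma 10, with unit step size)**.** *Let $H_t=M_t\otimes N_t$, where both factors are positive definite and nondecreasing in Löwner order. For convex losses $f_t$, the update $x_{t+1}=x_t-H_t^{-1}g_t$ has regret against $X^*$ at most*

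$$\tfrac12D_{\rm op}^2\big(\lambda_{\max}(M_T)\mathrm{tr}N_T+\lambda_{\max}(N_T)\mathrm{tr}M_T\big)+\tfrac12\sum_t\|g_t\|_{H_t^{-1}}^2 .$$

## 4 Convergence rate of grafted Shampoo²

Let $\bar X_T$ be the average of $X_t$ over $T/2<t\le T$. The proofs for this section are in Appendices A–C.

**Theorem 2** (Error of grafted SHAMPOO²)**.** *Under Assumption 1, run Algorithm 1 with $p=1/2$ and either donor. Suppose that $d\ge C_0$, $\omega\ge C_0$, and*

$$C_0(m+n+\log T)\le\tau\le T/2,\qquad \epsilon\le\tau\min\{\lambda_{\min}(A),\lambda_{\min}(B)\}.$$

*Then*

$$\mathbb E F(\bar X_T)-F(X^*)\le\frac C{\sqrt T}\left(\frac{(1+\omega)\|x^*\|_S^2}{\eta}+\eta\,\mathrm{tr}S+\eta\,\frac{\chi T}{d}\|S\|_{\rm op}\right).$$

*For $\omega=0$, the same bound holds with an extra factor $(T/\tau)^{C}$.*

The last term is the price of grafting. It is dominated by the second term as long as

$$T\le \frac d\chi\cdot\frac{\mathrm{tr}S}{\|S\|_{\rm op}}.\tag{1}$$

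For the fixed schedule, (1) holds for every $T\le mn$. For ADAGRAD, the right side is the product of the effective ranks of $S$ and of the correlation matrix.

An isotropic problem has $\mathbb E\|x^*\|_S^2\le\rho^2\mathrm{tr}S$, which gives the following.

**Corollary 3.** *In Theorem 2, take $\omega=C_0$ and $\eta=\rho$, and assume (1). On every $\rho$-isotropic problem,*

$$\mathbb E\big[F(\bar X_T)-F(X^*)\big]\le C\rho\,\frac{\mathrm{tr}(A^{1/2})\,\mathrm{tr}(B^{1/2})}{\sqrt T}.$$

The choice $\eta=\rho$ is the donor's own natural tuning and does not involve $A$ or $B$.

Theorem 2 is also competitive without isotropy. Cauchy–Schwarz gives $\|x^*\|_S^2\le\|X^{*\top}A^{1/2}X^*\|_F\|B^{1/2}\|_F\le\|X^*\|_{\rm op}^2$. Under (1), tuning $\eta$ therefore gives error

$$C\|X^*\|_{\rm op}\big(\mathrm{tr}A^{1/2}\,\mathrm{tr}B^{1/2}/T\big)^{1/2}.$$

This is the geometric mean of the left and right one-sided bounds, with the initial distance in place of $D_{\rm op}$.

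**Why one half.** As motivation, freeze the preconditioner at $\Sigma^p$. The tuned SGD bound and its mean squared step length are

$$\rho\sqrt{\frac{\mathrm{tr}\Sigma^p\,\mathrm{tr}\Sigma^{1-p}}T}\qquad\text{and}\qquad\frac{\rho^2}T\cdot\frac{\mathrm{tr}\Sigma^p\,\mathrm{tr}\Sigma^{1-2p}}{\mathrm{tr}\Sigma^{1-p}}.$$

Three things happen at $p=1/2$. The bound is minimized. The squared length equals $\rho^2d/T$, exactly as for $p=0$, so it can be borrowed from a donor. Finally, the preconditioned noise is white, so its norm is nearly constant and dividing by it causes little bias.

The next lemma proves the last point for the true accumulators. Let $P_t=L_t^{1/2}\otimes R_t^{1/2}$. Let $\mathcal E_t$ be the event that, for all $\tau\le s\le t$ and all $i,j$,

$$\tfrac s2A\preceq L_s\preceq CsA,\qquad\tfrac s2B\preceq R_s\preceq CsB,\qquad\tfrac s2\le \frac{V_{s,ij}}{A_{ii}B_{jj}}\le Cs.$$

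**Lemma 4** (Bias of grafting)**.** *In the setting of Theorem 2, let $t>\tau$, $v_t=x_t-x^*$ and $\Delta_t=F(X_t)-F(X^*)$. On $\mathcal E_{t-1}$,*

$$\mathbb E_t[\gamma_t\langle g_t,v_t\rangle]\ge c\eta\sqrt t\,\Delta_t-C\eta\sqrt{t\chi/d}\,\|Sv_t\|,\qquad\mathbb E_t\big[\gamma_t^2\|g_t\|_{P_t^{-1}}^2\big]\le C\eta^2\mathrm{tr}S.$$

## 5 Optimality and separation

No algorithm improves on Corollary 3, whatever its memory or running time.

**Theorem 5** (Minimax lower bound)**.** *Fix $A,B,\rho$ and $T\ge C_0(m+n)$. There is a $\rho$-isotropic problem satisfying Assumption 1 with $\kappa=1$ on which every algorithm using $T$ stochastic gradients has expected error at least*

$$\frac{\rho\,\mathrm{tr}(A^{1/2})\,\mathrm{tr}(B^{1/2})}{15\sqrt T}.$$

For comparison, consider the directions $L_t^{-p}G_tR_t^{-q}$ with $p,q\in[0,1/2]$. These include SGD $(0,0)$, SHAMPOO $(\frac14,\frac14)$ and ONE-SIDED SHAMPOO $(\frac12,0)$. We also allow the diagonal ADAGRAD direction $G_{t,ij}/\sqrt{V_{t,ij}}$, to which we assign $p=q=0$.

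A **scheduled method** waits $\tau$ rounds and then follows one of these directions, either with or without normalization. It may use any deterministic nonnegative step sizes and any deterministic weight decay. It outputs any fixed convex combination of its iterates.

**Theorem 6** (Separation)**.** *Let $m=n\ge C_0$, $T=n^2$, $\tau\ge C_0n$ and $\epsilon\le\tau/n^2$. With $e=\mathbf 1/\sqrt n$, set*

$$A=B=a\,ee^\top+n^{-2}(I-ee^\top),\qquad a=1-(n-1)/n^2.$$

*For every scheduled method, there is a $1$-isotropic problem satisfying Assumption 1 with $\kappa=1$ on which its expected error is at least*

$$c\,T^{-\max\{1/4,\,(p+q)/2\}}.$$

Here $\mathrm{tr}A^{1/2}\le2$. So SHAMPOO² grafted to the fixed schedule has error $O(T^{-1/2})$ on all these problems. Among exponent pairs in $[0,1/2]^2$, only $(\frac12,\frac12)$ attains the minimax rate. Theorems 5 and 6 are proved in Appendices D and E.

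## 6 Grafting in the worst case

We now drop Assumption 1. Define

$$s_T=\lambda_{\max}(L_T^p)\mathrm{tr}(R_T^p)+\lambda_{\max}(R_T^p)\mathrm{tr}(L_T^p),\qquad\psi(x)=\int_\epsilon^xr^{-4p}\,dr.$$

**Theorem 7** (Weighted regret of grafting)**.** *Run Algorithm 1 with $p\in(0,1/2]$, $\tau=\omega=0$ and arbitrary lengths $\ell_t>0$, on convex losses $f_t$ with subgradients $G_t\ne0$. For every $X^*$,*

$$\frac{\sum_t\gamma_t\big(f_t(X_t)-f_t(X^*)\big)}{\sum_t\gamma_t}\le\frac{s_T\big(D_{\rm op}^2+\sum_t\ell_t^2\big)\big[\mathrm{tr}\,\psi(L_T)\,\mathrm{tr}\,\psi(R_T)\big]^{1/4}}{2\big(\sum_t\ell_t^{2/3}\big)^{3/2}}.$$

Suppose that $f_t=F$ is Lipschitz, $D_{\rm op}$ is bounded, and $\ell_t=D/\sqrt T$. The $\gamma$-weighted average of the iterates then has error $\widetilde O(T^{-\min\{1/2,1-2p\}})$. This exponent is exact.

**Theorem 8** (Tightness)**.** *Fix $p\in(0,1/2]$, $\epsilon$ and $D$. There is $c>0$ with the following property. For every $T$, there is a convex $F$ on $\mathbb R^{3\times3}$ with an exact subgradient oracle such that, for all lengths $\ell_t\le D/\sqrt T$ and all $\tau,\omega$, every convex combination of the iterates has error at least*

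$$c\max\Big\{T^{-1/2},\ \Big(\sum_{t\le T}t^{-2p}\Big)^{-1}\Big\}.$$

*The Lipschitz constant and $D_{\rm op}$ are bounded independently of $T$.*

At $p=1/2$ this lower bound is of order $1/\log T$. Thus $1/4$ is the largest exponent that always tolerates the donor's step length, while $1/2$ is the best exponent under Kronecker noise. The proofs are in Appendix F.

## 7 Conclusion

**Summary of contributions.** Under Kronecker noise and an isotropic minimizer, grafted SHAMPOO² is minimax optimal at the donor's own step length. Dropping a side or lowering an exponent loses a polynomial factor. Without structure, every exponent above $1/4$ slows grafting down.

**Future directions and limitations.** Assumption 1 is an idealization of neural network gradients, and the constants depend on $\kappa$. We prove optimality only within the horizon (1), which we do not claim is sharp. Theorem 6 covers deterministic schedules, not arbitrary data-dependent step sizes. Momentum, exponential averaging and separately grafted blocks are not analyzed.

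## A Auxiliary lemmas

We use three known facts.

- If $0\preceq M\preceq M'$ and $r\in[0,1]$, then $M^r\preceq M'^r$ [Löwner, 1934].
- The map $(L,R)\mapsto L^{1/2}\otimes R^{1/2}$ is jointly concave on positive definite pairs [Ando, 1979].
- The log-Sobolev inequality implies, for $k\ge2$ and locally Lipschitz $h$ [Aida and Stroock, 1994],

$$\|h-\mathbb Eh\|_{L^k}\le C\sqrt k\,\big\||\nabla h|\big\|_{L^k}.\tag{2}$$

Define the whitened quantities

$$Y_t=A^{-1/2}G_tB^{-1/2},\qquad\tilde L_t=A^{-1/2}L_tA^{-1/2},\qquad\tilde R_t=B^{-1/2}R_tB^{-1/2}.$$

Then $g_t=Sy_t$, and the increments of $\tilde L_t$ and $\tilde R_t$ are $Y_tBY_t^\top$ and $Y_t^\top AY_t$.

For unit vectors $u,w$, Assumption 1 and (2) show that $u^\top Y_tw$ is conditionally sub-Gaussian with norm at most $C$ and second moment at least $1$. A net argument [Vershynin, 2018, Section 4.4] bounds the $L^k$ norm of $\|Y_t\|_{\rm op}$ by $C\sqrt{k(m+n)}$. Also $\mathbb E_t[z_tz_t^\top]\preceq CI$.

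**Lemma 9.** *If $\tau\ge C_0(m+n)$ and $\epsilon$ is as in Theorem 2, then $\mathbb P(\mathcal E_T^c)\le e^{-c\tau}$.*

*Proof.* Fix a unit vector $u$. Since $\mathrm{tr}B=1$, the variable $u^\top Y_sBY_s^\top u$ is a convex combination of squares $(u^\top Y_sw)^2$. It is therefore conditionally subexponential, with mean in $[1,C]$.

By the martingale Bernstein inequality, its sum over $s\le t$ differs from the sum of its conditional means by more than $t/4$ with probability at most $2e^{-ct}$. Using a $1/4$-net of size $9^m$, we get

$$\Big\|\sum_{s\le t}\big(Y_sBY_s^\top-\mathbb E_s[Y_sBY_s^\top]\big)\Big\|_{\rm op}\le t/2$$

except with probability $2\cdot9^me^{-ct}$. As $\epsilon A^{-1}\preceq\tau I$, this gives the bounds on $L_t$. The argument for $R_t$ is the same.

Each $G_{s,ij}/\sqrt{A_{ii}B_{jj}}$ has the form $u^\top Y_sw$ with unit $u,w$, so the scalar estimate gives the bounds on $V_{t,ij}$. Sum the failure probabilities over $i,j$ and $t\ge\tau$. □

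## B Proof of Lemma 4

Condition on a past in $\mathcal E_{t-1}$ and drop the index $t$ from the variables. Let $N=\|W\|_F$ and $\beta=1+\|Y\|_{\rm op}^2/t$. Since $t\ge m+n$, we have $\|\beta\|_{L^8}\le C$.

**The norm of the direction concentrates.** At $p=1/2$, the factors $A$ and $B$ cancel:

$$N^2=\mathrm{tr}(G^\top L^{-1}GR^{-1})=\mathrm{tr}(Y^\top\tilde L^{-1}Y\tilde R^{-1}).$$

The eigenvalues of $\tilde L$ and $\tilde R$ lie in $[ct,C\beta t]$, so

$$\frac{\|Y\|_F}{C\beta t}\le N\le\frac{C\|Y\|_F}t.\tag{3}$$

Put $M=\tilde L^{-1}Y\tilde R^{-1}$, so that $\|M\|_F\le CN/t$. Differentiating in $Y$, including through $\tilde L$ and $\tilde R$, gives

$$\tfrac12\nabla(N^2)=M-MY^\top\tilde L^{-1}YB-AY\tilde R^{-1}Y^\top M.$$

Hence $|\nabla N|\le C\beta/t$. By (2), $\|N-\bar N\|_{L^4}\le C/t$, where $\bar N=\mathbb EN$.

We have $d\le\mathbb E\|Y\|_F^2\le Cd$. By (3), $\bar N\le C\sqrt d/t$ and $\sqrt d\le Ct\|N\|_{L^4}\le Ct\bar N+C$. Thus $\bar N\asymp\sqrt d/t$ for $d\ge C_0$. By Markov's inequality, the event $\mathcal A=\{|N-\bar N|\le\bar N/2\}$ has $\mathbb P(\mathcal A^c)\le C/d^2$.

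**The donor's length.** Both donors satisfy

$$\mathbb E\ell\asymp\eta\sqrt{d/t},\qquad\|\ell-\mathbb E\ell\|_{L^8}\le C\eta\sqrt{\chi/t}.\tag{4}$$

This is immediate for the schedule. For ADAGRAD, the map $x\mapsto x/\sqrt{V+x^2}$ is $V^{-1/2}$-Lipschitz, and $V_{t-1,ij}\asymp tA_{ii}B_{jj}$. So $\ell$ is $C\eta\sqrt{\chi/t}$-Lipschitz in $Y$, and (2) gives the second estimate.

Each entry $|G_{ij}|/\sqrt{V_{t,ij}}$ has second moment at most $C/t$. By Paley–Zygmund, its mean is at least $c/\sqrt t$. Jensen's inequality now gives both sides of the first estimate.

**The ratio.** Let $\bar\gamma=\mathbb E\ell/\bar N\asymp\eta\sqrt t$ and $\gamma'=\gamma\mathbf 1_{\mathcal A}$. On $\mathcal A$,

$$|\gamma-\bar\gamma|\le2|\ell-\mathbb E\ell|/\bar N+2\bar\gamma|N-\bar N|/\bar N.$$

With (4) and $\chi\le d$, this yields

$$\|\gamma'-\bar\gamma\|_{L^2}\le C\bar\gamma\sqrt{\chi/d},\qquad\|\gamma'\|_{L^4}\le C\bar\gamma.$$

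For $d\ge C_0$, we also have $\mathbb E\gamma'\ge\frac2{3\bar N}\big(\mathbb E\ell-\|\ell\|_{L^2}\mathbb P(\mathcal A^c)^{1/2}\big)\ge\bar\gamma/2$.

Finally, (3) gives $\gamma\|Y\|_F\le C\beta t\ell$ everywhere. The right side has $L^4$ norm at most $C\bar\gamma\sqrt d$.

**The two estimates.** Since $\mathbb Ez=0$,

$$\mathbb E[\gamma\langle g,v\rangle]=\mathbb E[\gamma']\langle\nabla F(X_t),v\rangle+\mathbb E[(\gamma'-\bar\gamma)\langle z,Sv\rangle]+\mathbb E[\mathbf 1_{\mathcal A^c}\gamma\langle y,Sv\rangle].$$

The first term is at least $\bar\gamma\Delta_t/2$ by convexity. By Cauchy–Schwarz, each of the others has absolute value at most $C\bar\gamma\sqrt{\chi/d}\,\|Sv\|$. This proves the first estimate.

Next, $P_t\succeq ctS$ gives $\|g\|_{P_t^{-1}}^2\le C\|y\|_S^2/t$. The matrix $S$ has an orthonormal eigenbasis of vectors $u\otimes w$, so $\|y\|_S^2$ has $L^2$ norm at most $C\,\mathrm{tr}S$. Splitting on $\mathcal A$ and using Cauchy–Schwarz,

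$$\mathbb E[\gamma^2\|y\|_S^2]\le C\bar\gamma^2\mathrm{tr}S+C\bar\gamma^2d\,\|S\|_{\rm op}\mathbb P(\mathcal A^c)^{1/2}\le C\eta^2t\,\mathrm{tr}S.\qquad\square$$

## C Proof of Theorem 2

Work on $\mathcal E_{t-1}$ with $t>\tau$. We have $\mathbb E_t[G_tG_t^\top]\preceq CA\preceq(C/t)L_{t-1}$, and likewise on the right. Ando's theorem and Jensen's inequality give

$$\mathbb E_tP_t\preceq(\mathbb E_tL_t)^{1/2}\otimes(\mathbb E_tR_t)^{1/2}\preceq(1+C/t)P_{t-1}.\tag{5}$$

Let $\Phi_t=\|v_t\|_{P_{t-1}}^2$. The vector $v_{t+1}$ is a convex combination of $v_t-\gamma_tP_t^{-1}g_t$ and $-x^*$. Therefore

$$\Big(1+\frac\omega t\Big)\Phi_{t+1}\le\|v_t\|_{P_t}^2-2\gamma_t\langle g_t,v_t\rangle+\gamma_t^2\|g_t\|_{P_t^{-1}}^2+\frac\omega t\|x^*\|_{P_t}^2.$$

Since $\|Sv_t\|^2\le C\|S\|_{\rm op}\Phi_t/t$, the bias term in Lemma 4 is at most $\Phi_t/t+C\eta^2t\chi\|S\|_{\rm op}/d$. Set

$$K=(1+\omega)\|x^*\|_S^2+\eta^2\mathrm{tr}S+\eta^2\chi T\|S\|_{\rm op}/d.$$

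Lemma 4 and (5) give a constant $C_1=C_1(\kappa)$ such that

$$\Big(1+\frac\omega t\Big)\mathbb E_t\Phi_{t+1}\le\Big(1+\frac{C_1}t\Big)\Phi_t-c\eta\sqrt t\,\Delta_t+CK.\tag{6}$$

Multiply (6) by the indicator of $\mathcal E_{t-1}$ and take expectations. These events decrease with $t$. For $\omega\ge C_1$, we have $1+C_1/t\le1+\omega/(t-1)$, so the inequalities telescope.

Because $X_{\tau+1}=0$, the initial term is at most $C(\tau+\omega)\|x^*\|_S^2\le CTK$. Hence

$$\eta\sum_{t=\tau+1}^T\sqrt t\;\mathbb E[\mathbf 1_{\mathcal E_T}\Delta_t]\le CTK.$$

By convexity, $\mathcal E_T$ contributes at most $CK/(\eta\sqrt T)$ to the expected error. If $\omega=0$, first divide (6) by $\prod_{s=\tau+1}^t(1+C_1/s)$, which lies between $1$ and $(T/\tau)^{C_1}$.

It remains to treat $\mathcal E_T^c$. Both donors have $\ell_t\le\eta\sqrt d$, and $F$ is $\kappa$-Lipschitz. Also $F(0)-F(X^*)\le\kappa\sqrt d\,\|x^*\|_S$. Since $\mathrm{tr}S\ge1$, the error is always at most

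$$\kappa\sqrt d\,(\eta T+\|x^*\|_S)\le CT\sqrt d\,K/\eta.$$

Lemma 9 and the lower bound on $\tau$ make this contribution at most $CK/(\eta\sqrt T)$ as well. □

## D Proof of Theorem 5

By rotating and rescaling, take $A,B$ diagonal and $\rho=1$. Let $Z_t$ be standard Gaussian.

Choose $r=C\sqrt{m+n}$ so that a uniform sign matrix lies in $\mathcal K=\{M:\|M\|_{\rm op}\le r\}$ with probability at least $0.99$. Let $U$ be such a matrix conditioned on $\mathcal K$. Its law is invariant under sign changes of rows and of columns, so $\mathbb E[uu^\top]=I$.

Identifying matrices with their vectorizations, define the convex function

$$F_U(X)=\frac1{\sqrt T}\max_{M\in\mathcal K}\Big\{\langle M-U,SX\rangle-\tfrac12\|M\|_S^2+\tfrac12\|U\|_S^2\Big\}.$$

The maximizer $M(X)$ does not depend on $U$. We have $F_U(U)=0$. Comparing $M(X)$ with $M=U$ and using strong concavity gives

$$F_U(X)\ge\frac{\|M(X)-U\|_S^2}{2\sqrt T}.$$

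The whitened gradient is $(M(X)-U)/\sqrt T$. Its operator norm is at most $2r/\sqrt T\le1$, so Assumption 1 holds.

Each oracle answer is equivalent to observing $Z_t-U/\sqrt T$. Under the unconditioned prior, any guess of $U_{ij}$ from $T$ such observations is wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$. Conditioning on $\mathcal K$ lowers this probability by at most $0.01$.

So every output $\hat X$ satisfies $\mathbb E(M(\hat X)_{ij}-U_{ij})^2\ge0.14$. Summing against the diagonal of $S$ gives $\mathbb EF_U(\hat X)\ge0.07\,\mathrm{tr}S/\sqrt T$. □

## E Proof of Theorem 6

By transposition, assume $p\ge q$. Put $s=p+q$, $Q=A^p\otimes A^q$ and $\Pi=I-ee^\top$. Let $Z_t$ be standard Gaussian and $\xi_t=Sz_t$.

In this appendix, $P_t=(L_t/t)^p\otimes(R_t/t)^q$. For ADAGRAD, $P_t=\mathrm{diag}(n^2V_t/t)^{1/2}$; note that $A_{ii}=1/n$. Define

$$\nu^2=\mathbb E\|Q^{-1}\xi_t\|^2=\mathrm{tr}A^{1-2p}\,\mathrm{tr}A^{1-2q},\qquad\nu_0^2=n^{4p-1}\mathrm{tr}A^{1-2q}.$$

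Direct computation gives

$$\nu_0\le n^{2s},\qquad\tfrac12\nu_0^2\le\nu^2\le(1+n^{1-4p})\nu_0^2,\qquad\mathbb E\|\xi_t\|_{Q^{-1}}^2\le4.\tag{7}$$

The output of a scheduled method has the form

$$\hat x=-\sum_{t=\tau+1}^Tb_th_t,\qquad h_t=P_t^{-1}g_t/N_t,$$

with deterministic $b_t\ge0$. Here $N_t=\|P_t^{-1}g_t\|$ with normalization, and $N_t=\nu$ without it. Let $\sigma=\sum_tb_t$. We give one problem that penalizes small $\sigma$ and one that penalizes large $\sigma$.

**Good events.** Fix an orthonormal eigenbasis $(w_j)$ of $A$. Let $\Omega_t$ be the event that $\|Z_t\|_{\rm op}\le3\sqrt n$ and $\|\Pi Z_tw_j\|^2\ge n/2$ for all $j$. This event is invariant under $Z_t\mapsto-Z_t$ and fails with probability at most $e^{-cn}$.

Let $P_t^0$ and $P_t^-$ be $P_t$ with the current gradient replaced by $\xi_t$ and by $0$, respectively. On $\mathcal E_{t-1}\cap\Omega_t$, the current whitened increments have norm $O(n)$. Löwner's theorem therefore gives

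$$cQ^k\preceq P^k\preceq CQ^k\quad(k=1,2),\qquad P_t^-\preceq P_t\preceq(1+Cn/\tau)P_t^-,\tag{8}$$

where $P$ is any of the three matrices. On the same event,

$$\|Q^{-1}\xi_t\|^2\ge n^{4p-2}\|\Pi Z_tA^{1/2-q}\|_F^2\ge\nu_0^2/2.$$

**Small steps make little progress.** Let $U=\sqrt{n-1}\,O$, where $O$ is a uniformly random orthogonal map of $e^\perp$, extended by $Oe=0$. Then $\mathbb E[uu^\top]\preceq I$. Set

$$\delta=\tfrac12n^{-\max\{s,1/2\}},\qquad\Gamma=\delta U/\|U\|_F^2,\qquad F_1(X)=\max\{0,\delta-\langle\Gamma,X\rangle\}.$$

The matrix $U$ minimizes $F_1$. We have $\|\Gamma\|_F=\delta/(n-1)$ and $\|\Gamma\|_{\rm op}=\delta(n-1)^{-3/2}$. Also $Q^{-1}\Gamma=n^{2s}\Gamma$ and $\|n^2\Gamma\|_{\rm op}\le1$, so Assumption 1 holds.

The oracle uses the subgradient $0$ or $-\Gamma$. In the first case, $\mathbb E_t[\mathbf 1_{\Omega_t}h_t]=0$ by symmetry. In the second, compare $h_t,N_t$ with the values $h_t^0,N_t^0$ computed from $\xi_t$. Again $\mathbb E_t[\mathbf 1_{\Omega_t}h_t^0]=0$.

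On $\mathcal E_{t-1}\cap\Omega_t$, the signal changes $\tilde L_t$ and $\tilde R_t$ by at most $C\sqrt n\|\Gamma\|_{\rm op}$ in operator norm. It changes $n^2V_{t,ij}$ by at most $Cn^{3/2}\|\Gamma\|_{\rm op}$, because $|\xi_{t,ij}|\le3/\sqrt n$. All these accumulators are at least $cn$.

Thus $P_t^k$ and $(P_t^0)^k$ agree within a factor $1\pm C\|\Gamma\|_F$ in Löwner order, for $k=1,2$. By (8),

$$\big|\langle\Gamma,P_t^{-1}g_t-(P_t^0)^{-1}\xi_t\rangle\big|\le Cn^{2s}\|\Gamma\|_F^2\big(1+\|\xi_t\|_{Q^{-1}}\big),$$

$$|N_t-N_t^0|\le C\|\Gamma\|_F\,(n^{2s}+N_t^0).$$

We have $N_t^0\ge c\nu_0$. With normalization $\|h_t\|\le1$, and without it $N_t=N_t^0$. In both cases, these bounds and (7) give

$$\big|\mathbb E_t[\mathbf 1_{\Omega_t}\langle\Gamma,h_t\rangle]\big|\le C\delta^2n^{2s-2}/\nu_0.$$

Replace each $h_t$ by $h_t\mathbf 1_{\mathcal E_{t-1}\cap\Omega_t}$, whose norm is at most polynomial in $n$. This leaves $\hat x$ unchanged outside an event of probability $e^{-cn}$. On that event use $F_1\ge0$, and elsewhere use $F_1(\hat X)\ge\delta-\langle\Gamma,\hat X\rangle$. The exponentially small remainder is absorbed, because $\delta^2n^{2s-2}/\nu_0\ge n^{-4}/4$. We obtain

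$$\mathbb EF_1(\hat X)\ge\tfrac34\delta-C\sigma\delta^2n^{2s-2}/\nu_0.\tag{9}$$

**Large steps accumulate noise.** Let $F_2(X)=|e^\top Xe|/(32n)$, which is also minimized by $U$. Put $\bar e=e\otimes e$. First consider pure noise, $g_t=\xi_t$.

Given a past in $\mathcal E_{t-1}$, the variable $\langle\bar e,(P_t^-)^{-1}\xi_t\rangle$ is centered Gaussian. Since $S\bar e=a\bar e$, its standard deviation is at least $a\,\bar e^\top(P_t^-)^{-1}\bar e\ge c$.

On $\Omega_t$, (8) shows that replacing $P_t^-$ by $P_t$ changes this variable by at most $C(n/\tau)\|\xi_t\|_{Q^{-1}}$. It also gives $\|P_t^{-1}\xi_t\|\le C\|Q^{-1}\xi_t\|$. For $C_0$ large, Markov's inequality and (7) therefore yield

$$\mathbb P\big(|\langle\bar e,h_t\rangle|\ge c/\nu\big)\ge1/2.$$

With probability at least $1/3$, the rounds where this occurs carry a quarter of $\sum_tb_t^2$, and $\sum_tb_t^2\ge\sigma^2/T$.

Each $h_t$ is odd in $g_t$ and even in every other gradient. Given the gradients up to sign, $\langle\bar e,\hat x\rangle$ is thus a Rademacher sum. By Paley–Zygmund, its absolute value is at least half its standard deviation with probability at least $3/16$. Hence $|\langle\bar e,\hat x\rangle|\ge c\sigma/(n\nu)$ with probability at least $1/16$.

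Under $F_2$, the gradient sequence has relative entropy at most $T/(2(32na)^2)$ with respect to pure noise. By Pinsker's inequality, the total variation distance is at most $1/32$. So

$$\mathbb EF_2(\hat X)\ge c\sigma/(n^2\nu).\tag{10}$$

**Combining the two.** If $\mathbb EF_1(\hat X)<\delta/2$, then (9) forces $\sigma\ge c\nu_0n^{2-2s}/\delta$. By (10),

$$\mathbb EF_2(\hat X)\ge c\,n^{-2s}\nu_0/(\nu\delta).$$

For $p\ge1/4$, (7) gives $\nu_0/\nu\ge c$. For $p<1/4$, it gives $n^{-2s}\nu_0/\nu\ge cn^{-2q-1/2}\ge c/n$. In both cases $n^{-2s}\nu_0/\nu\ge c\delta^2$. So one of the two problems has expected error at least $c\delta$. Since $n=\sqrt T$, this is the claim. □

## F Proofs for the worst case

*Proof of Theorem 7.* Apply Lemma 1 to the losses $\gamma_tf_t$ with $H_t=L_t^p\otimes R_t^p$. We have $\gamma_t^2\|g_t\|_{H_t^{-1}}^2=\|\gamma_tw_t\|_{H_t}^2\le s_T\ell_t^2$. So the weighted regret is at most $\frac12s_T(D_{\rm op}^2+\sum_t\ell_t^2)$.

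For the total weight, Hölder's inequality gives

$$\sum_t\ell_t^{2/3}\le\Big(\sum_t\gamma_t\Big)^{2/3}\Big(\sum_t\|W_t\|_F^2\Big)^{1/3}.$$

We bound the last sum as Kim and Oh bound their dual norms. Write $\|W_t\|_F^2=\langle L_t^{-2p}G_t,G_tR_t^{-2p}\rangle$. Concavity of $\mathrm{tr}\,\psi$ gives

$$\|L_t^{-2p}G_t\|_F^2\le\mathrm{tr}\,\psi(L_t)-\mathrm{tr}\,\psi(L_{t-1}),$$

and likewise for $R_t$. By Cauchy–Schwarz, $\sum_t\|W_t\|_F^2\le[\mathrm{tr}\,\psi(L_T)\,\mathrm{tr}\,\psi(R_T)]^{1/2}$. Combining the bounds proves the theorem. □

*Proof of Theorem 8.* Write $y=X_{11}+X_{22}$, $z=X_{21}-X_{12}$ and $w=X_{33}$. For $\alpha\in(0,1]$, let

$$F(X)=\alpha|y-1|+|z|+\sqrt{\epsilon/T}\,|w|.$$

Its minimum is $0$, attained at $\frac12\mathrm{diag}(1,1,0)$. Choose subgradients with the convention $\mathrm{sign}(0)=1$. Whatever the trajectory,

$$L_t=R_t=\mathrm{diag}(\lambda_t,\lambda_t,\epsilon+t\epsilon/T),\qquad\lambda_t=\epsilon+t(1+\alpha^2)\ge t.$$

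Hence $\|W_t\|_F\ge\max\{\lambda_t^{-2p},\,(2\epsilon)^{-2p}\sqrt{\epsilon/T}\}$. The step changes $y$ by at most

$$\frac{2\alpha\ell_t\lambda_t^{-2p}}{\|W_t\|_F}\le C'\alpha\min\{T^{-1/2},t^{-2p}\},$$

where $C'$ depends only on $p,\epsilon,D$. Weight decay only shrinks $y$.

Take $\alpha$ to be a small multiple of $\max\{T^{-1/2},(\sum_tt^{-2p})^{-1}\}$. Then $|y|\le1/2$ throughout, so $F\ge\alpha/2$ on the convex hull of the iterates.

The iterates are determined by $(y,z,w)$. Both $z$ and $w$ move against their signs in steps of size at most $2D$, so they stay bounded. □
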